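\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\newcommand{\FF}{\mathbb F}
\newcommand{\NN}{\mathcal N}

\title{On the Completion Time of Broadcast\\ with Byzantine Nodes in Known Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An honest source must deliver $k$ packets to all honest nodes of a synchronous undirected $n$-vertex network of known topology. Edges have unit bandwidth, up to $f$ nodes are Byzantine, and no cryptography is available. Without faults, Emdin, Guerraoui, and Paramonov proved that the optimal completion time equals a temporal-cut parameter $\tau$.

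We show that with faults it is governed by two parameters: $\tau_f$, the largest value of $\tau$ after deleting at most $f$ nodes, and $D_{2f}$, the largest distance from the source after deleting at most $2f$ nodes. Every scheme needs $\max\{\tau_f,D_{2f}\}$ rounds. For packets of at least $c\log(nk)$ bits, where $c$ is an absolute constant, we give a randomized scheme that succeeds with high probability in
\[
 (1+\varepsilon)\,\tau_f+\varepsilon^{-1}D_{2f}\cdot\poly(f,\log(nk))
\]
rounds. It is therefore within a factor $\poly(f,\log(nk))$ of the optimum on every network where the task is solvable, and within $1+o(1)$ when $\tau_f$ is large compared with $D_{2f}\cdot\poly(f,\log(nk))$.

The main ingredient is a deterministic scheme that broadcasts one packet in $D_{2f}\cdot\poly(f,\log n)$ rounds, although $2f+1$ disjoint paths may be longer by a factor exponential in $f$. It also yields fast Byzantine agreement with small messages in known networks. Finally, the advantage of coding over routing along fixed routes, which is $O(\log n)$ without faults, can be $\tilde\Omega(\sqrt n)$ with $\Theta(\log n)$ Byzantine nodes.
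\end{abstract}

\section{Introduction}\label{sec:intro}

In 1982, Dolev determined which networks can carry a message reliably when $f$ of their nodes behave arbitrarily~\cite{Dol82}. The sender needs $2f+1$ disjoint paths to the receiver, and the receiver takes a majority vote. This tells us \emph{whether} a message can be delivered, but little about \emph{when}.

For networks without faults, the second question now has an exact answer. Emdin, Guerraoui, and Paramonov~\cite{EGP26a} showed that the optimal time to broadcast $k$ packets is the first deadline at which every source--receiver cut of the time-expanded network has capacity at least $k$. We look for the corresponding answer in Dolev's setting. A small example shows that it cannot be read off the disjoint paths.

\paragraph*{Disjoint paths versus short detours.}
Let $N=4^f$ and place sites $C_0,\dots,C_N$ on a line. Each site is a clique of $2f+1$ nodes, and neighboring sites are completely joined. For every dyadic subinterval of $[0,N]$ of length $2,4,\dots,N$, add an \emph{express node} adjacent to all nodes of the two sites at its ends (Figure~\ref{fig:line}).

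Whichever $2f$ nodes we delete, the ends of the line stay within $O(f)$ hops, because a missing express node can be bypassed one level down. Yet only $2f$ express nodes pass over any gap between neighboring sites. Among $2f+1$ disjoint end-to-end paths, one must therefore cross that gap by a direct edge. This holds for all $N$ gaps, so some path has at least $N/(2f+1)$ edges.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.7cm,y=0.95cm,
  site/.style={rectangle,rounded corners,draw,thick,minimum size=7mm},
  ex/.style={circle,draw,thick,minimum size=4mm,inner sep=0pt}]
  \foreach \i in {0,...,4} \node[site] (c\i) at (\i,0) {$C_{\i}$};
  \draw[line width=2.2pt] (c0)--(c1) (c1)--(c2) (c2)--(c3) (c3)--(c4);
  \node[ex] (l) at (1,1.1) {};
  \node[ex] (r) at (3,1.1) {};
  \node[ex] (t) at (2,2.3) {};
  \draw[thick] (c0)--(l) (l)--(c2) (c2)--(r) (r)--(c4);
  \draw[thick] (c0) to[bend left=25] (t);
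  \draw[thick] (t) to[bend left=25] (c4);
\end{tikzpicture}
\caption{The example for $f=1$. Boxes are cliques and circles are express nodes.}
\label{fig:line}
\end{figure}

\paragraph*{The power of alarms.}
Suppose that a slow route along the line contains no faulty node. We can learn what it would deliver without waiting for it. Send the value to all nodes of the route through the express nodes, let consecutive nodes of the route compare what they got, and let any node that sees a difference flood an alarm. Faulty nodes can invent an alarm, but they cannot stop one, since it has a short way around them. If the far end hears no alarm for $O(f)$ rounds, it holds the right value.

One faulty node defeats this test by always raising an alarm. Much of our work goes into confining such damage, in an arbitrary graph and for all receivers at once. Our aim is to answer the following question.
\begin{center}
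\fbox{\parbox{0.8\linewidth}{\centering\emph{By how much can Byzantine nodes delay a broadcast?}}}
\end{center}

\section{Model and problem}\label{sec:model}

An instance is a simple connected undirected graph $G=(V,E)$ with $n\ge2$ vertices, a source $s$, and integers $k\ge1$, $1\le f\le n$, and $B\ge\lceil\log_2n\rceil$. All vertices know the instance. The source holds packets $X_1,\dots,X_k\in\{0,1\}^B$.

\paragraph*{Schemes.}
In each synchronous round, every vertex sends one $B$-bit packet to each neighbor, with $0$ as the default. A \emph{scheme} specifies these packets, and the final outputs, as functions of what the vertex has seen so far. In a randomized scheme, every vertex also gets fresh coins in every round.

In a \emph{routing scheme}, each packet sent by a vertex other than $s$ is either $0$ or a copy of a packet it received earlier. The scheme fixes in advance which one, by round and neighbor. The source and the output functions are unrestricted. Majority voting over disjoint paths is an example.

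\paragraph*{Faults and completion time.}
An adversary who knows the scheme picks a set $F\subseteq V\setminus\{s\}$ of at most $f$ \emph{faulty} vertices and controls everything they send. The other vertices are \emph{honest}. The adversary is computationally unbounded. It sees the input, all packets, and all coins tossed so far.

A scheme has \emph{completion time} $T$ and \emph{error} $\delta$ if, for every input and adversary, with probability at least $1-\delta$ all honest vertices output $(X_1,\dots,X_k)$ after $T$ rounds.

\paragraph*{Parameters.}
The time-expanded network of a graph has vertices $(w,t)$, a unit arc $(w,t)\to(w',t+1)$ for each ordered pair of neighbors, and uncapacitated arcs $(w,t)\to(w,t+1)$. Following~\cite{EGP26a}, let $\tau(G)$ be the least $T$ such that, for each $v\ne s$, it has a flow of value $k$ from $(s,0)$ to $(v,T)$. With $F$ and $Z$ ranging over subsets of $V\setminus\{s\}$, put
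\[
 \tau_f=\max_{|F|\le f}\tau(G-F),
 \qquad
 D_{2f}=\max_{|Z|\le 2f}\ \max_{v\notin Z}\ \dist_{G-Z}(s,v).
\]

\section{Our results}\label{sec:results}

Both parameters are lower bounds on every instance.

\begin{theorem}[Lower Bound]\label{thm:lower}
Every scheme with error less than $1/2$ has completion time at least $\max\{\tau_f,D_{2f}\}$.
\end{theorem}

In particular, the task is unsolvable if $D_{2f}=\infty$. From now on we assume that $D_{2f}$ is finite, and we need no further connectivity. The first upper bound is meant for short messages.

\begin{theorem}[Deterministic Upper Bound]\label{thm:short}
There is a deterministic error-free scheme with completion time $O\bigl(f^3(fD_{2f}+k)\log^4n\bigr)$.
\end{theorem}

Our main result replaces the dependence on $k$ by the temporal-cut bound, with leading constant arbitrarily close to one.

\begin{theorem}[Nearly Optimal Broadcast]\label{thm:main}
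There is an absolute constant $c$ with the following property. If $B\ge c\log_2(nk)$, then for every $\varepsilon\in(0,1]$ there is a randomized scheme with error $(nk)^{-2}$ and completion time
\[
 (1+\varepsilon)\,\tau_f+O\bigl(\varepsilon^{-1}f^7D_{2f}\log^8(nk)\bigr).
\]
\end{theorem}

For such $B$, Theorems~\ref{thm:lower} and~\ref{thm:main} determine the optimal completion time of every instance up to a factor $\poly(f,\log(nk))$. When $\tau_f/D_{2f}$ grows faster than $f^7\log^8(nk)$, the optimum is $(1+o(1))\tau_f$. By~\cite{EGP26a}, $\tau_f$ is the worst-case time needed if the faulty vertices are removed and everybody is told which they are. In this regime, hiding and lying gain the adversary only a lower-order term.

Without faults, routing is within a factor $O(\log n)$ of the best scheme~\cite{EGP26a}. With faults it can be polynomially slower.

\begin{theorem}[Coding Gap with Byzantine Nodes]\label{thm:gap}
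There are instances with arbitrarily large $n$, $k=1$, and $f=\Theta(\log n)$ on which a deterministic scheme takes $O(\log^9n)$ rounds, while every routing scheme with error less than $1/2$ takes $\Omega(\sqrt n/\log n)$ rounds.
\end{theorem}

Theorem~\ref{thm:short} also applies to agreement, where no vertex is trusted.

\begin{theorem}[Byzantine Agreement]\label{thm:ba}
Let $G$ be a known $(2f+1)$-connected graph with $n\ge3f+1$ whose diameter is at most $D^*$ after deleting any set of at most $2f$ vertices. Binary Byzantine agreement on $G$ can be solved deterministically, with $O(\log n)$-bit packets, in $O(f^6D^*\log^4n)$ rounds.
\end{theorem}

\paragraph*{Scope.}
Given upper bounds on $\tau_f$ and $D_{2f}$, which then replace these parameters in the running times, the schemes can be constructed in randomized polynomial time. We do not claim that the two parameters are efficiently computable. We have not optimized the exponents. We leave open whether a factor polynomial in $f$ is necessary, and whether our bounds hold in unknown networks.

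\section{Related work}\label{sec:related}

\subsection{Reliable broadcast in general networks}

Table~\ref{tab:known} lists the closest results.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Faults & Setting & Rounds & References\\
\midrule
none & $k$ packets, known graph & $\tau$ & \cite{EGP26a}\\
none & $k$ packets, unknown graph & $O(\tau\log^3n)$ & \cite{EGP26b}\\
$f$ edges & one packet, unknown graph & $(f\cdot\mathrm{diam}\cdot\log n)^{O(f)}$ & \cite{HP21a}\\
$f$ mobile edges & one packet, known graph & $\mathrm{diam}^{O(f)}\log n$ & \cite{FP23}\\
$f$ nodes & agreement, large messages & $f+D^*$ & \cite{CKO20}\\
\midrule
$f$ nodes & one packet, known graph & $D_{2f}\cdot\Pi$ & this paper\\
$f$ nodes & $k$ packets, known graph & $(1+\varepsilon)\tau_f+D_{2f}\cdot\Pi/\varepsilon$ & this paper\\
\bottomrule
\end{tabular}
\caption{Upper bounds. Here $\Pi=\poly(f,\log(nk))$ and $\mathrm{diam}$ is the diameter of $G$.}
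\label{tab:known}
\end{table}

Chlebus, Kowalski, and Olkowski~\cite{CKO20} identified the diameter after $2f$ deletions as the parameter that governs agreement when bandwidth is free. Their algorithm without authentication uses exponentially large messages. Hitron and Parter~\cite{HP21a} studied broadcast with small messages against adversarial edges. Their algorithm does not know the graph, and its running time is exponential in $f$. They also showed that $2f+1$ disjoint paths can be exponentially long in $f$~\cite{HP21b}; Figure~\ref{fig:line} is a vertex-fault instance of that phenomenon. Fischer and Parter~\cite{FP23} obtain faster algorithms against adversarial edges when a packing of shallow trees is available, which need not be the case.

To our knowledge, no bound of the form $\poly(f,D_{2f},\log n)$ was known for Byzantine nodes and small messages, even for one bit in a known graph.

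\subsection{Network coding against adversaries}

Network error correction~\cite{CY06,Jag08} concerns throughput. Kosut, Tong, and Tse~\cite{KTT14} showed that linear codes can be suboptimal against adversarial nodes. The work closest to Theorem~\ref{thm:main} is that of Liang and Vaidya~\cite{LV12}, who achieve a third of the optimal throughput of Byzantine broadcast and also allow a faulty source. Such results fix the graph and let the input length tend to infinity, so the time spent on long paths and on control messages vanishes from the bound. That time is our subject.

We use several known tools: random linear codes~\cite{Ho06}, codes that survive a family of failure patterns~\cite{KM03}, the path-by-path rank argument of Jaggi et al.~\cite{Jag05}, dispute control~\cite{BH06,LV12}, and checking and rewinding as in interactive coding~\cite{Sch92}.

\section{Techniques overview}\label{sec:overview}

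\paragraph*{Levels.}
Take $2f+1$ disjoint paths of least total length from the informed vertices to a receiver. The dual of this minimum-cost flow assigns to every vertex an interval of integer \emph{levels}. It is a vertex version of the potentials of Ford and Fulkerson~\cite{FF58}, and of the labels that relate temporal cuts to moving cuts~\cite{HWZ20} in~\cite{EGP26a}. An edge advances by at most one level, and at most $2f+1$ vertices contain any two consecutive levels. In this sense every graph resembles Figure~\ref{fig:line}.

\paragraph*{Confined alarms.}
We run the alarm test separately in each dyadic block of levels. A fault disturbs at most two blocks of each size, so the whole range splits into $O(f\log n)$ blocks that are short or undisturbed. Two facts make the test sound. First, a packing argument shows that alarms have routes of length $O(fD_{2f})$ \emph{inside} the block. Second, where the adversary has enough faults to cut these routes, it spends at least one fault for each path that it spoils. This exact accounting preserves the majority among only $2f+1$ paths.

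\paragraph*{All receivers at once.}
As in~\cite{CPT20,EGP26a}, we inform the graph through $O(\log n)$ sets of geometrically growing size. We must bound the congestion of the whole regions in which alarms travel, and not only that of the paths. If we choose the least optimal dual, then a vertex has positive level only if informing it would shorten the receiver's paths. Since the paths have at most $2f+1$ starting points, the sampling argument of Clarkson~\cite{Cla95,GW01} makes the regions nearly disjoint.

\paragraph*{Auditing a network code.}
For many packets, we run a linear code that tolerates silent edges, and we pause it at regular intervals. The source knows what every vertex ought to hold. Fingerprints travel to it through the same hierarchy in reverse, and a wrong symbol at an honest vertex causes a wrong fingerprint at an honest vertex in each successive set. After a mismatch, the source finds an edge with a faulty endpoint and silences it. Only the last interval is repeated, which keeps the leading term at $(1+\varepsilon)\tau_f$.

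\section{Main Proofs}\label{sec:proofs}

We prove Theorems~\ref{thm:lower}, \ref{thm:short}, and~\ref{thm:main} in this order. Theorems~\ref{thm:gap} and~\ref{thm:ba} are proved in the appendices. In the upper bounds we write
\[
 D=D_{2f},\qquad \lambda=2f+1,\qquad \nu=\lfloor\log_2n\rfloor+1,\qquad K=8\lambda\nu .
\]

\subsection{Lower Bound}

We start with the standard indistinguishability argument.

\begin{lemma}[Two executions]\label{lem:two}
Let $Z\subseteq V\setminus\{s\}$ with $|Z|\le2f$, and fix a scheme and two inputs. There are two adversaries, one for each input, that corrupt only vertices of $Z$ and ensure the following. If both executions use the same coins, every vertex of $Z$ sends the same packets in both.
\end{lemma}

\begin{proof}
Partition $Z$ into sets $F_0,F_1$ of size at most $f$. In execution $i$ the set $F_i$ is faulty, and each of its vertices sends what it sends in execution $1-i$, where it is honest. An honest packet depends only on earlier rounds and on coins already tossed. So this defines both executions by induction on the round, and each adversary can simulate the other execution.
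\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T<D_{2f}$, and choose $Z$ and $v$ with $\dist_{G-Z}(s,v)>T$. Apply Lemma~\ref{lem:two} to two different inputs. By induction on $t$, a vertex $w\notin Z$ with $\dist_{G-Z}(s,w)>t$ has the same view in both executions after round $t$. Hence $v$ gives the same output in both, and one of the adversaries causes an error with probability at least $1/2$.

Now let $T<\tau(G-F)$ with $|F|\le f$, and let the vertices of $F$ send only zeros. For fixed coins, the honest vertices run a deterministic scheme on $G-F$. For some $v$, a cut of capacity at most $k-1$ separates $(s,0)$ from $(v,T)$. The packets crossing this cut determine the output of $v$, as shown in the proof of~\cite[Theorem~1]{EGP26a}. So $v$ has at most $2^{B(k-1)}$ possible outputs. On a uniformly random input it is right with probability at most $2^{-B}\le1/2$.
\end{proof}

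\subsection{Fans and Moats}\label{sec:fans}

Let $A\subseteq V$ contain $s$, and let $u\ne s$. An \emph{$(A,u)$-fan} is a list of $\lambda$ paths, each starting in $A$ and ending at $u$, such that every vertex other than $s$ and $u$ lies on at most one of them. Repetitions in the list are allowed. A fan exists: if $u$ is adjacent to $s$, repeat that edge, and otherwise use Menger's theorem and $D<\infty$. Let $g_u(A)$ be the least total number of edges in a fan. If $u\in A$, then $g_u(A)=0$.

An \emph{$(A,u)$-labeling} gives every vertex $w$ integers $0\le a_w\le b_w$ such that
\begin{equation}\label{eq:label}
 a_w=0\ \ (w\in A),\qquad a_s=b_s,\qquad a_u=b_u,\qquad
 a_{w'}\le b_w+1\ \ (\{w,w'\}\in E).
\end{equation}
The last condition is imposed for both orders of each edge. The \emph{value} of the labeling is
\[
 \val=\lambda a_u-\sum_{w\in V}(b_w-a_w).
\]
We say that $w$ \emph{contains} the levels $a_w,\dots,b_w$, and that it is \emph{stretched} if $a_w<b_w$. It \emph{covers the gap $t$} if it contains both $t$ and $t+1$.

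\begin{lemma}[Structure of a shortest fan]\label{lem:dual}
The maximum value of a labeling is $g_u(A)$, and there is a pointwise least labeling of this value. For that labeling, $H=a_u$, and any shortest fan $P_1,\dots,P_\lambda$:
\begin{enumerate}
\item[(a)] the intervals $[a_w,b_w]$ along each $P_i$ partition $\{0,\dots,H\}$, in increasing order;
\item[(b)] each stretched vertex lies on exactly one $P_i$, and so at most $\lambda$ vertices cover any gap;
\item[(c)] $H\le\lambda n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a path $w_0,\dots,w_m=u$ with $w_0\in A$, condition~\eqref{eq:label} gives
\[
 a_u\le m+\sum_{j<m}(b_{w_j}-a_{w_j}).
\]
Sum this over a shortest fan. As $s$ and $u$ are not stretched, we get $\val\le g_u(A)$. Equality holds exactly when $a_{w_{j+1}}=b_{w_j}+1$ on every edge of every path and every stretched vertex lies on a path. These conditions give (a) and (b).

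To attain equality, replace each $w$ by an arc $w^-\to w^+$ of cost $0$. Its capacity is infinite for $w\in\{s,u\}$ and $1$ otherwise. Add uncapacitated arcs $w^+\to w'^-$ of cost $1$ for all ordered pairs of neighbors, and uncapacitated arcs of cost $0$ from a new root to $w^-$ for $w\in A$. Then $g_u(A)$ is the minimum cost of a flow of value $\lambda$ from the root to $u^-$. By minimum-cost flow duality, there are integer potentials $\pi$ with
\[
 g_u(A)=\lambda\pi(u^-)-\sum_{w\ne s,u}\max\{0,\pi(w^+)-\pi(w^-)\},
\]
where $\pi(w^-)\le0$ on $A$, $\pi(w^+)\le\pi(w^-)$ for $w\in\{s,u\}$, and $\pi(w'^-)\le\pi(w^+)+1$ for neighbors. Put $a_w=\max\{0,\pi(w^-)\}$ and $b_w=\max\{a_w,\pi(w^+)\}$. This is a labeling of value at least $g_u(A)$.

The pointwise minimum $x\wedge y$ and maximum $x\vee y$ of two labelings are labelings, and
\begin{equation}\label{eq:modular}
 \val(x\wedge y)+\val(x\vee y)=\val(x)+\val(y).
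\end{equation}
Hence the optimal labelings are closed under $\wedge$. They are nonnegative integer vectors, so there is a least one.

For (c), suppose that $\lambda$ vertices cover some gap $t$ with $0\le t<H$. Subtract one from every label greater than $t$. This preserves~\eqref{eq:label} and the value, which contradicts minimality. So each of the $H$ gaps is crossed by an edge of some path, and $H\le g_u(A)\le\lambda n$.
\end{proof}

For each pair $(A,u)$, fix this least labeling and one shortest fan. The \emph{moat} of $u$ is
\[
 M_u(A)=\{w:a_w>0\}.
\]
It is empty if $u\in A$. Otherwise, by Lemma~\ref{lem:dual}(a), it contains all vertices of the fan, including $u$, except the starting vertices. Part (a) of the next lemma is a standard lattice argument (compare~\cite{Top78}).

\begin{lemma}[Moats]\label{lem:moat}
(a) If $A\subseteq A'$, then $M_u(A')\subseteq M_u(A)$.
(b) If $w\in M_u(A)$, then $g_u(A\cup\{w\})<g_u(A)$.
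\end{lemma}

\begin{proof}
Let $x$ and $x'$ be the least optimal labelings for $A$ and $A'$. Then $x\vee x'$ is a labeling for $A$, so its value is at most $\val(x)$. Also $x\wedge x'$ is a labeling for $A'$, and by~\eqref{eq:modular} it is optimal. Hence $x'\le x\wedge x'\le x$, which gives (a).

For (b), take $A'=A\cup\{w\}$. If $g_u(A')=g_u(A)$, then $x'$ is optimal for $A$ as well, so $x\le x'$. Then $a_w=0$ in $x$, and $w\notin M_u(A)$.
\end{proof}

\begin{lemma}[Halving with few overlaps]\label{lem:halving}
For every $S\subseteq V$ there is a set $A\ni s$ with $|A\setminus\{s\}|\le|S\setminus\{s\}|/2$ such that every vertex lies in at most $K$ of the moats $M_u(A)$, $u\in S\setminus\{s\}$.
\end{lemma}

\begin{proof}
Put $\sigma=|S\setminus\{s\}|$ and $r=\lfloor\sigma/(2\nu)\rfloor$. Call a vertex \emph{overloaded} for $A$ if it lies in more than $K$ of these moats. Start with $A=\{s\}$, and suppose that the set $W$ of overloaded vertices is nonempty. Draw $w_1,\dots,w_{r+1}$ independently and uniformly from $W$, and let $A'=\{s,w_1,\dots,w_r\}$.

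Fix $u$. A shortest fan from $\{s,w_1,\dots,w_{r+1}\}$ to $u$ has at most $\lambda$ starting vertices. So there are at most $\lambda$ indices $j$ such that omitting the $j$th sample increases $g_u$. By symmetry and Lemma~\ref{lem:moat}(b),
\[
 \Pr[w_{r+1}\in M_u(A')]\le\frac{\lambda}{r+1}.
\]
The expected number of moats $M_u(A')$ containing $w_{r+1}$ is thus at most $\lambda\sigma/(r+1)\le K/4$. By Markov's inequality, the expected fraction of $W$ that is overloaded for $A'$ is at most $1/4$. With probability at least $1/2$, this fraction is at most $1/2$.

Choose such an $A'$ and replace $A$ by $A\cup A'$. By Lemma~\ref{lem:moat}(a), a vertex overloaded for the union is overloaded for both sets, so $|W|$ at least halves. After at most $\nu$ repetitions $W$ is empty, and we have added at most $\nu r\le\sigma/2$ vertices.
\end{proof}

Apply the lemma repeatedly, starting from $V$, to obtain the \emph{hierarchy}
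\begin{equation}\label{eq:hierarchy}
 S_0=V,\quad S_1,\quad\dots,\quad S_\nu=\{s\}.
\end{equation}
The sets need not be nested. The \emph{fans of step $j$} are the $(S_{j+1},u)$-fans for $u\in S_j\setminus S_{j+1}$. Every vertex lies in at most $K$ of their moats.

\subsection{Deterministic Upper Bound}\label{sec:short}

Fix $A$ and $u\notin A$, with their labeling and fan. For $0\le t\le H$, let $P_i(t)$ be the vertex of $P_i$ that contains level $t$.

A \emph{block} is an interval $I=[\alpha,\beta]\subseteq[0,H]$ with $\alpha=p2^j$ and $\beta=(p+1)2^j$ for integers $p,j\ge0$. There are at most $J=\lfloor\log_2(\lambda n)\rfloor+1=O(\log n)$ block lengths. Define
\begin{align*}
 Z_I&=\{w:a_w\le\alpha\text{ and }b_w\ge\beta\},\\
 R_I&=\{w:\alpha<a_w<\beta\text{ or }\alpha<b_w<\beta\},\\
 \NN_I&=\{i:P_i\text{ has no vertex in }Z_I\}.
\end{align*}
A vertex that contains a level strictly between $\alpha$ and $\beta$ lies in exactly one of $Z_I$ and $R_I$. A vertex lies in $R_I$ for at most two blocks of each length. By Lemma~\ref{lem:dual}, $|Z_I|=\lambda-|\NN_I|$. Let $G_I$ be the graph on $R_I$ formed by the edges of $G[R_I]$ that have at least one endpoint in the moat.

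Call $I$ \emph{large} if $\beta-\alpha\ge8D$. For a large block, put $\alpha'=\alpha+2D+1$ and $\beta'=\beta-2D-1$. For $i\in\NN_I$, the \emph{segment} of $P_i$ is its subpath from $P_i(\alpha')$ to $P_i(\beta')$. It is a path of $G_I$. Finally, let
\[
 \Delta=4\lambda(2D+1).
\]

\begin{lemma}[Short detours inside a block]\label{lem:detour}
Let $I$ be large and $i\in\NN_I$. Let $F$ be a set of vertices that avoids the segment of $P_i$ and satisfies $|F\cap R_I|<|\NN_I|$. Then any two vertices of the segment are at distance less than $\Delta$ in $G_I-F$.
\end{lemma}

\begin{proof}
The set $Z=Z_I\cup(F\cap R_I)$ has at most $2f$ vertices and does not contain $s$. For a vertex $w$ of the segment, take a path of length at most $D$ from $w$ to $s$ in $G-Z$. Let $Q_w$ be its initial part up to the first vertex $z$ with $a_z\le\alpha+1$ or $b_z\ge\beta-1$. Such a vertex exists because $a_s=0$.

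We first check that $Q_w$ is a path of $G_I-F$. This is clear if $z=w$. Otherwise, every vertex before $z$ has its interval inside $[\alpha+2,\beta-2]$, so it lies in $R_I$ and in the moat. Since $z$ is adjacent to such a vertex, \eqref{eq:label} gives $a_z\le\beta-1$ and $b_z\ge\alpha+1$. As $z\notin Z_I$, we get $z\in R_I$. The path avoids $F\cap R_I$ by construction.

Call the $2D$ gaps $\alpha+1,\dots,\alpha'-1$ and the $2D$ gaps $\beta',\dots,\beta-2$ \emph{marginal}. We claim that the vertices of $Q_w$ cover at least $D$ marginal gaps. Suppose that $a_z\le\alpha+1$; the other case is symmetric. Let $t\in\{\alpha+1,\dots,\alpha'-1\}$ be a gap that no vertex of $Q_w$ covers. Then each vertex of $Q_w$ has all its levels at most $t$ or all at least $t+1$. The vertex $z$ is of the first kind and $w$ is of the second. So some edge of $Q_w$ joins a vertex $x$ of the first kind to a vertex $y$ of the second, and~\eqref{eq:label} forces $b_x=t$ and $a_y=t+1$. One edge serves only one gap in this way, and $Q_w$ has at most $D$ edges. The claim follows.

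By Lemma~\ref{lem:dual}(b), there are at most $4\lambda D$ pairs consisting of a marginal gap and a vertex that covers it. Hence at most $4\lambda$ of the paths $Q_w$ can be pairwise vertex-disjoint.

Now suppose that two vertices $x,y$ of the segment are at distance at least $\Delta$ in $G_I-F$. The distance from $x$ changes by at most one along each edge of the segment. So the segment has vertices at distance exactly $j(2D+1)$ from $x$, for $j=0,\dots,4\lambda$. These are pairwise more than $2D$ apart, so their $4\lambda+1$ paths $Q_w$ are pairwise disjoint. This is a contradiction.
\end{proof}

From now on $F$ is the set of faulty vertices. A large block is \emph{broken} if $|F\cap R_I|\ge|\NN_I|$. The path $P_i$ is \emph{spoiled} if it contains a faulty vertex or if $i\in\NN_I$ for some broken block $I$.

\begin{lemma}[Few paths are spoiled]\label{lem:spoiled}
(a) If $u$ is honest, at most $f$ paths of the fan are spoiled.
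(b) If $F\cap M_u(A)=\emptyset$, every spoiled path starts at a faulty vertex.
\end{lemma}

\begin{proof}
If $P_i$ has a vertex in $R_I$, then $i\in\NN_I$, because the intervals along $P_i$ are disjoint. We use this in both parts.

(a) If $I\subseteq I'$, then $\NN_I\subseteq\NN_{I'}$. It therefore suffices to consider the maximal broken blocks $I_1,\dots,I_m$, listed from left to right. Their interiors are disjoint. Write $F_j=F\cap R_{I_j}$ and $\NN_j=\NN_{I_j}$, so that $|\NN_j|\le|F_j|$. Write $F_{<j}$ and $\NN_{<j}$ for the unions over smaller indices.

Let $w\in F_j\cap F_l$ with $l<j$. Then $a_w$ lies in the interior of $I_l$ and $b_w$ in the interior of $I_j$. So $w$ is stretched, and it lies on a path whose index is in $\NN_j\cap\NN_l$. All such vertices contain the left endpoint of $I_j$, so they lie on different paths. Thus $|F_j\cap F_{<j}|\le|\NN_j\cap\NN_{<j}|$, and hence
\[
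 |\NN_j\setminus\NN_{<j}|\le|F_j\setminus F_{<j}|.
\]
Summing gives $|\bigcup_j\NN_j|\le|\bigcup_jF_j|$. A spoiled path with index outside $\bigcup_j\NN_j$ contains a faulty vertex outside $\bigcup_jF_j$. Different paths contain different faulty vertices, since $s$ and $u$ are honest. So at most $|F|$ paths are spoiled.

(b) Let $P_i$ start at an honest vertex. Its other vertices lie in the moat, so they are honest too. Let $I$ be a large block with $i\in\NN_I$. Every $w\in F\cap R_I$ has $a_w=0<b_w$. It is therefore the starting vertex of a path with index in $\NN_I\setminus\{i\}$, and different vertices start different paths. So $|F\cap R_I|<|\NN_I|$, and $I$ is not broken.
\end{proof}

We can now use an unspoiled path in a time that does not depend on its length.

\begin{lemma}[Fast transmission]\label{lem:fast}
Consider a family of fans such that every vertex lies in at most $K$ of their moats. On each path of each fan, one endpoint has a message of $m$ packets for the other endpoint. There is a deterministic procedure of $O(f^3(fD+m)\log^3n)$ rounds after which every unspoiled path has delivered its message correctly.
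\end{lemma}

\begin{proof}
We describe the direction from level $0$ to level $H$. For the other direction, exchange $\alpha,\alpha',0$ with $\beta,\beta',H$.

For each path $P_i$ and level $t$, the vertex $P_i(t)$ keeps a register. Register $0$ holds the message, and the others initially hold a blank symbol $\bot$. A \emph{crossing} of the block $I=[\alpha,\beta]$ by $P_i$ reads register $\alpha$ and offers a value to register $\beta$. If $I$ is not large or $i\notin\NN_I$, the value is simply passed along $P_i$, over fewer than $8D$ edges. Otherwise the crossing has five stages.
\begin{enumerate}
\item The value is passed along $P_i$ to $x=P_i(\alpha')$.
\item The vertex $x$ sends it down a fixed tree in $G_I$ that is rooted at $x$, has depth less than $\Delta$, and contains all vertices of the segment. Lemma~\ref{lem:detour}, applied to the empty set, provides this tree. Each vertex of the segment now has a \emph{tentative value}.
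\item Consecutive vertices of the segment exchange their tentative values. A vertex that sees a difference raises an alarm.
\item Alarms are flooded over the edges of $G_I$ for $\Delta$ rounds.
\item The vertex $y=P_i(\beta')$ passes its tentative value along $P_i$ to $P_i(\beta)$. If it has raised or heard an alarm, it passes $\bot$ instead.
\end{enumerate}
A \emph{phase} performs all crossings of all blocks by all paths, each with its own messages and alarms. At the end of the phase, a blank register stores one of the non-blank values offered to it, if there is any. We run $\lambda J$ phases and output register $H$.

\emph{No wrong value is stored.} Let $P_i$ be unspoiled, so that all its vertices are honest. Consider a five-stage crossing. Its block is not broken. If the tentative value of $y$ differs from the value of $x$, then two consecutive vertices of the segment disagree and raise an alarm. By Lemma~\ref{lem:detour}, the alarm reaches $y$ through honest vertices within $\Delta$ rounds. So every crossing offers either $\bot$ or the value it read. By induction, every non-blank register of $P_i$ holds the message.

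\emph{The message arrives.} Call a block \emph{disturbed} if it is large and $F\cap R_I\ne\emptyset$. In an undisturbed block, all participants in a crossing by $P_i$ are honest, so the crossing offers the value it read. There are at most $2fJ$ disturbed blocks. Split $[0,H]$ into at most $J$ blocks according to the binary expansion of $H$, and keep replacing disturbed blocks by their two halves. Each replacement adds one block. We end with at most $J+2fJ=\lambda J$ consecutive undisturbed blocks. After $p$ phases, the register at the end of the $p$th one is non-blank.

\emph{Running time.} A value, possibly $\bot$, fits in $m+1$ packets. With pipelining, one crossing takes $O(\Delta+m)$ rounds on a set of edges known in advance. Each of these edges has an endpoint in the moat of the fan, so an edge serves at most $2K$ fans. For a given fan, path, and block length, an edge belongs to at most two graphs $G_I$ and lies on the path within at most one block. So at most $6K\lambda J$ crossings of a phase use any edge. We give each of them its own time slot. The total time is
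\[
 \lambda J\cdot6K\lambda J\cdot O(\Delta+m)=O(f^3(fD+m)\log^3n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Process the steps $j=\nu-1,\dots,0$ of the hierarchy~\eqref{eq:hierarchy}. Suppose that all honest vertices of $S_{j+1}$ know the input, as holds for $S_\nu=\{s\}$. Send the input along every path of every fan of step $j$, using Lemma~\ref{lem:fast} with $m=k$. By Lemma~\ref{lem:spoiled}(a), an honest $u\in S_j\setminus S_{j+1}$ has at least $f+1$ unspoiled paths. They start at honest vertices and deliver the input, so $u$ recovers it by majority. After $\nu$ steps, all honest vertices know the input.
\end{proof}

\subsection{Coding Upper Bound}\label{sec:main}

We now prove Theorem~\ref{thm:main}. Put $T=\tau_f$ and $\ell=\log_2(nk)$. Pipelining along a spanning tree of $G-F$ shows that $T\le n+k$. We regard packets as \emph{symbols} of the field $\FF$ of size $q=2^B\ge(nk)^c$.

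\paragraph*{The code.}
The code runs for $T$ \emph{virtual rounds}. In virtual round $t$, each vertex sends each neighbor a linear combination of the symbols it holds. These are the symbols it received in earlier virtual rounds and, for $s$, the input symbols. The coefficients are fixed in advance.

A \emph{history} is a list of at most $f(f+1)$ \emph{disputes}. Each consists of an edge and a virtual round from which it is in force, and the edges are distinct. An edge is \emph{dead} in virtual round $t$ if a dispute on it is in force, or if one of its endpoints is incident to $f+1$ disputes in force. Otherwise it is \emph{live}. A symbol received on a dead edge is replaced by $0$.

Given a history, the \emph{ideal symbols} are those produced when all vertices follow these rules. They are linear forms in the input, and anyone who knows the history can compute the forms.

\begin{lemma}[One code for all histories]\label{lem:code}
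There are coefficients, and $O(f^2\ell)$ additional linear forms in the input, with the following property. Let $F\subseteq V\setminus\{s\}$ have size at most $f$, let $v\notin F$, and take any history in which every dead edge has an endpoint in $F$. Then the ideal symbols of $v$ and the values of the additional forms determine the input.
\end{lemma}

\begin{proof}
There are at most $\Xi=n^{f+1}(n^2T)^{f(f+1)}$ choices of $F$, $v$, and the history. Let $d=\lceil\log_2(2nk\,\Xi)\rceil=O(f^2\ell)$. Choose all coefficients, and $2d$ additional forms, independently and uniformly.

Fix $F$, $v\ne s$, and the history. Since $\tau(G-F)\le T$, the time-expanded network of $G-F$ has $k$ paths from $(s,0)$ to $(v,T)$ that share no unit arc. They use only live edges, and they contain at most $kT$ unit arcs in total. Reveal the coefficients arc by arc, in order of time. Represent the $i$th path by the form on its last revealed unit arc, or by $X_i$ if there is none. Initially the $k$ representatives have rank $k$. At the end, all of them are symbols of $v$.

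When a path advances, its representative $\phi$ is replaced by $\gamma\phi+\psi$. Here $\psi$ is the contribution of the sender's other symbols, and $\gamma$ is uniform and independent of $\psi$ and of everything revealed before. Let $U$ be the span of the other representatives. The rank drops only if $\phi\notin U$ and $\gamma\phi+\psi\in U$. This happens for at most one $\gamma$, and the drop is by one. So the probability of at least $d$ drops is at most
\[
 \binom{kT}{d}q^{-d}\le(kT/q)^d\le2^{-d}
\]
for large enough $c$.

Otherwise, the inputs on which all ideal symbols of $v$ vanish form a space of dimension at most $d$. The probability that one of its nonzero vectors also makes all additional forms vanish is at most $q^dq^{-2d}\le2^{-d}$. By a union bound, the random choice fails with probability at most $2\Xi\,2^{-d}\le1/(nk)$.
\end{proof}

Fix such a code. We will run it in \emph{epochs} of consecutive virtual rounds and audit each epoch.

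\paragraph*{Announcements and questions.}
The source \emph{announces} a message by applying Theorem~\ref{thm:short}. It announces every decision it takes below, so the honest vertices always agree on the history and on what to run next. To \emph{ask} a vertex $u\ne s$ for a symbol, it announces the question. The vertex $u$ sends its answer backwards along all paths of the $(\{s\},u)$-fan by Lemma~\ref{lem:fast}. The source takes the majority symbol, or $0$ if there is none. By Lemma~\ref{lem:spoiled}(a), the answer of an honest vertex arrives correctly.

An announcement of $O(1)$ packets, or a question with its answer, takes $O(f^4D\ell^4)$ rounds. These procedures, and the fans used below, work in all of $G$, including its dead edges.

\paragraph*{Probes.}
Let $t$ be a virtual round of the current epoch, which has just been run. We maintain a public set of \emph{discarded} fan paths. It is initially empty and is kept throughout the execution.

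In a \emph{probe} at $t$, each vertex starts with the list of symbols that it received on live edges in this epoch up to virtual round $t$. Then, for $j=0,\dots,\nu-1$:
\begin{enumerate}
\item The source draws a fresh uniform $\rho_j\in\FF$ and announces it.
\item Each $u\in S_j\setminus S_{j+1}$, with current list $(z_1,\dots,z_r)$, computes the \emph{fingerprint} $\sum_{i=1}^r z_i\rho_j^{\,i}$. Using Lemma~\ref{lem:fast}, it sends the fingerprint backwards along the non-discarded paths of its fan of step $j$.
\item The starting vertex of each such path appends the delivered symbol to its own list, using $0$ if none was delivered.
\end{enumerate}
All lists are kept in a fixed public order and have at most $\Lambda=nT+\nu\lambda n$ entries. The \emph{ideal} value of an entry or a sum is its value when all code symbols are ideal and all vertices behave honestly in the probe. The source can compute all ideal values. The probe \emph{passes} if the final list of $s$ is ideal.

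If the probe does not pass, the source traces the mismatch. Call an entry \emph{suspicious} if it is not ideal or its holder is faulty. The source starts with a non-ideal entry of its own list and repeats the following.
\begin{itemize}
\item If the current entry is a code symbol, the probe \emph{returns} the edge on which it was received.
\item Otherwise the entry came from a vertex $u$ along a path $P$ in some step $j$. The source asks $u$ for the fingerprint it sent, taking the answer to be $0$ if the list of $u$ was empty. If the answer is ideal, the source discards $P$ and the probe ends.
\item If the answer is not ideal, the source asks $u$ for partial sums $\sum_{i\le p}z_i\rho_j^{\,i}$. The empty sum is ideal. Binary search therefore finds an index $p$ such that the answer for $p-1$ is ideal and the answer for $p$ is not. The $p$th entry of $u$ is suspicious, and it becomes the current entry.
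\end{itemize}
The new entry is a code symbol or was created before step $j$, so the trace visits at most $\nu+1$ entries. We add one rule. Once more than $fK$ discarded paths of step $j$ start at the same vertex $w\ne s$, all paths of step $j$ that start at $w$ are discarded.

An \emph{audit} at $t$ repeats probes at $t$ until one passes or returns an edge.

\begin{lemma}[Audits]\label{lem:audit}\leavevmode
\begin{enumerate}
\item[(a)] A probe, with its trace and announcements, takes at most $\Gamma=O(f^4D\ell^6)$ rounds.
\item[(b)] A returned edge is live. It can be written as $\{w',w\}$, where $w$ is faulty or received a non-ideal symbol from $w'$ in this epoch by virtual round $t$.
\item[(c)] In the whole execution, $O(f^3\ell^2)$ probes end by discarding a path.
\item[(d)] If an honest vertex received a non-ideal symbol in this epoch by virtual round $t$, then a probe at $t$ passes with probability at most $\nu\Lambda/q$, conditioned on any past.
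\end{enumerate}
\end{lemma}

\begin{proof}
A probe consists of $\nu$ applications of Lemma~\ref{lem:fast} and $O(\nu\log\Lambda)=O(\ell^2)$ announcements and questions. This gives (a). Part (b) holds because the current entry of a trace is always suspicious.

Call a path in a fan of $u$ \emph{good} if $u$ is honest and the path is unspoiled. We claim that good paths are never discarded. Suppose that a trace reaches an entry that came along a good path. Its holder is honest, so the entry is not ideal. It equals the fingerprint of $u$, and $u$ answers truthfully. So the trace does not discard this path.

For the additional rule, call a fan of step $j$ \emph{exposed} if its moat meets $F$. There are at most $fK$ exposed fans, and they include the fans of faulty receivers. By Lemma~\ref{lem:spoiled}(b), a path that is not good belongs to an exposed fan or starts at a faulty vertex. A vertex $w\ne s$ starts at most one path in each fan. So, as long as no good path has been discarded, an honest $w$ starts at most $fK$ discarded paths of step $j$. The rule thus applies only to faulty vertices, whose paths are spoiled. The claim follows by induction.

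In each step, traces discard at most $fK\lambda$ paths of exposed fans, and at most $fK+1$ further paths for each faulty starting vertex. The total is at most $\nu\bigl(fK\lambda+f(fK+1)\bigr)=O(f^3\ell^2)$. This proves (c).

For (d), suppose that just before step $j$ some honest $u\in S_j$ has a non-ideal list. This holds for $j=0$, since symbols on dead edges are always ideal. If $u\in S_{j+1}$, its list stays non-ideal. Otherwise, both its list and its ideal list are fixed before $\rho_j$ is drawn. Their fingerprints differ by a nonzero polynomial in $\rho_j$ of degree at most $\Lambda$. So the fingerprint of $u$ is non-ideal, except with probability at most $\Lambda/q$. By Lemma~\ref{lem:spoiled}(a), $u$ has a good path. This path has not been discarded, and it delivers the fingerprint to an honest vertex of $S_{j+1}$, whose list becomes non-ideal. After $\nu$ steps the list of $s$ is non-ideal, except with probability at most $\nu\Lambda/q$.
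\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Let $L=\lceil\Gamma/\varepsilon\rceil$. Divide the $T$ virtual rounds into epochs of length $L$, the last possibly shorter, and start with the empty history. Run the current epoch, say virtual rounds $t_0+1,\dots,t_1$, and audit it at $t_1$. If the audit passes, go to the next epoch.

Otherwise, use further audits in a binary search. It finds a virtual round $t$ such that an audit at $t$ returned an edge $e$, and either $t-1=t_0$ or an audit at $t-1$ passed. Record a dispute on $e$, in force from virtual round $t_0+1$. All vertices erase the symbols of the epoch and run it again.

After the last epoch, the source announces the values of the additional forms of Lemma~\ref{lem:code}, and every vertex decodes.

\emph{Correctness.} Assume for now that no probe passes in the situation of Lemma~\ref{lem:audit}(d). Then, at the start of each epoch, honest vertices hold only ideal symbols. A new dispute preserves this, since it does not change the ideal symbols of earlier epochs.

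Every disputed edge has a faulty endpoint. Indeed, write $e=\{w',w\}$ as in Lemma~\ref{lem:audit}(b). All honest vertices hold ideal symbols through virtual round $t-1$. If $w'$ is honest, it therefore sent ideal symbols through virtual round $t$, and then $w$ must be faulty.

An honest vertex thus has at most $f$ disputes, so every dead edge has a faulty endpoint. Each new dispute is on a live edge, and a vertex with $f+1$ disputes has no live edges. Hence there are at most $f(f+1)$ disputes. Lemma~\ref{lem:code} applies to the final history, and every honest vertex recovers the input.

\emph{Running time.} The accepted epochs take $T$ rounds, and the rejected ones take at most $f(f+1)L$ rounds. There are at most $\lceil T/L\rceil+O(f^2\ell)$ audits. By Lemma~\ref{lem:audit}(c), there are at most $T/L+O(f^3\ell^2)$ probes. The final announcement takes $O(f^5D\ell^5)$ rounds. The total is at most
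\[
 T+f(f+1)L+\Bigl(\frac TL+O(f^3\ell^2)\Bigr)\Gamma+O(f^5D\ell^5)
 \le(1+\varepsilon)T+O\bigl(\varepsilon^{-1}f^7D\ell^8\bigr).
\]
We stop the scheme at this deadline in any case.

\emph{Error.} The bound on the number of probes holds up to the first probe that passes wrongly. By Lemma~\ref{lem:audit}(d), such a probe occurs with probability at most $(T+O(f^3\ell^2))\,\nu\Lambda/q$. The numerator is bounded by a fixed polynomial in $nk$. So this is at most $(nk)^{-2}$ for a large enough absolute constant $c$.
\end{proof}

\paragraph*{Computing the schemes.}
The proofs use only $D\ge D_{2f}$ and $\tau_f\le T\le n+k$. A shortest fan is a minimum-cost flow. Given the fan, the equality conditions in Lemma~\ref{lem:dual} describe the optimal labelings by difference constraints, whose least solution is found by a shortest-path computation. Each sample in Lemma~\ref{lem:halving} succeeds with probability at least $1/2$ and can be checked. Random coefficients satisfy Lemma~\ref{lem:code} with probability at least $1-1/(nk)$. All remaining computation is graph search and linear algebra, polynomial in $n$, $k$, and $B$.

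\appendix

\section{The coding gap}\label{app:gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take the graph of Section~\ref{sec:intro}, with $N=4^f$, $s\in C_0$, and $k=1$. It has $n=\Theta(fN)$ vertices, so $f=\Theta(\log n)$.

Delete at most $2f$ vertices other than $s$. Every site keeps a vertex. Any interval $[0,p]$ splits into at most $2f$ dyadic intervals. Repeatedly replace an interval whose express vertex was deleted by its two halves. This leaves at most $4f$ intervals, and each can be crossed in at most two hops. So $D_{2f}\le8f+1$, and Theorem~\ref{thm:short} gives $O(f^5\log^4n)=O(\log^9n)$ rounds.

Now consider a routing scheme with completion time $T$, and a receiver $v\in C_N$. It has degree $6f+1$, so it receives at most $(6f+1)T$ packets. Follow each of them backwards through the prescribed copies, until reaching a packet sent by $s$ or a prescribed $0$. This gives a fixed walk of at most $T$ edges.

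Suppose that $(6f+1)T^2<N$. Then for some $x$, none of these walks uses an edge between $C_x$ and $C_{x+1}$. Let $Z$ consist of the $2f$ express vertices whose intervals contain $[x,x+1]$. Every one of the walks that originates at $s$ must pass through $Z$.

Apply Lemma~\ref{lem:two} to $Z$ and two different inputs. Each packet received by $v$ is either a prescribed $0$ or a copy, through honest vertices, of a packet sent by a vertex of $Z$. So $v$ has the same view in both executions, and the error is at least $1/2$. A routing scheme with smaller error therefore needs
\[
 T\ge\sqrt{N/(6f+1)}=\Omega(\sqrt n/\log n).\qedhere
\]
\end{proof}

\section{Byzantine agreement}\label{app:ba}

Here every vertex has an input bit, and any $f$ vertices may be faulty. All honest vertices must output the same bit. If their inputs are all equal, they must output that input.

\begin{proof}[Proof of Theorem~\ref{thm:ba}]
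Fix a committee of $3f+1$ vertices. In a complete network of that size, the phase-king protocol of Berman, Garay, and Perry~\cite{BGP89} solves binary agreement deterministically against $f$ faults in $O(f)$ rounds. In each round, each member sends at most one constant-size message, addressed to all members.

Simulate each such round by running Theorem~\ref{thm:short} once with each member as the source. For every choice of source, $D_{2f}\le D^*$. The message of an honest member reaches all honest vertices correctly. A faulty member may cause arbitrary values to be received, as it can in the complete network. So the honest members agree on a bit, and it is their input if they all have the same one.

Finally, each member broadcasts its decision in the same way, and every vertex outputs the majority. At least $2f+1$ of the $3f+1$ values are the honest decision. There are $O(f^2)$ broadcasts in total, each taking $O(f^4D^*\log^4n)$ rounds.
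\end{proof}

\end{document}
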